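# α-min: A Short Correctness Proof When The MILP Constant Is Large Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The solvers ε-min and α-min of Dujardin, Dietterich and Chadès compute policies for finite-horizon POMDPs, the first with a prescribed error and the second with a prescribed number of α-vectors. Their main theorems state that both stop and certify the distance to optimality. The original argument passes through two quadratic programs, a converging sequence of polyhedra, and an equivalence with a Mixed Integer Linear Program (MILP). This note derives both theorems from one two-sided inequality, read directly from the MILP. The proof assumes exact arithmetic, rewards shifted to be positive, and a large enough big-M constant. Such a constant is computable and is permitted by the original specification. Some such condition is needed: on a three-state example, the smallest permitted constant allows α-min to report a false gap.

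## 1 Introduction

A POMDP policy with few α-vectors is easy to inspect, but its user also needs to know how much value it gives up. Dujardin *et al.* [2015] address both needs. Their Theorem 8 states that ε-min reaches any prescribed gap in finite time. Their Theorem 9 states that α-min, given a budget of $N$ vectors per time-step, stops and bounds its own error. Both solvers call a procedure, Find Best Belief (FBB), that alternates between solving a MILP and generating a facet of a polyhedron.

This note gives a shorter proof for these same algorithms, FBB included. It rests on the observation that the exact meaning of the MILP never has to be identified. Its value is at least the largest current error, and at most a sum of two terms. If the first term is positive, a new facet is available. If the second is positive, a new α-vector is available. Both come from finite sets.

The proof covers every finite POMDP, after a constant shift of the rewards, and every way of breaking ties. It requires the constant $M$ in the MILP to be large enough. The original paper allows any $M\ge TR_{\max}$, where $T$ is the horizon and $R_{\max}$ is the largest reward. A suitable $M$ in this range always exists, but the guarantee can fail at $M=TR_{\max}$.

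Section 2 fixes the model. Section 3 recalls the solvers and reduces their guarantee to one time-step. Section 4 proves the inequality and the two theorems. Section 5 gives the example, and Section 6 compares the two arguments. Table 1 lists the notation. No result of the original paper is used.

## 2 POMDP Overview

Let $S$, $A$ and $O$ be finite sets of states, actions and observations. The time-steps are $0,\dots,T-1$, with $T\ge2$. We write:

- $B$ for the simplex of beliefs over $S$, and $e_s$ for its vertices;
- $r_a\in\mathbb R^S$ for the reward vector of action $a$;
- $L_{a,z}(s',s)$ for the probability of moving from $s$ to $s'$ and observing $z$ under action $a$.

The data are rational and all computations are exact. Rewards are taken to be strictly positive. This loses no generality, since adding a constant to all rewards changes the value of every policy by the same amount. The sign constraints of the original MILP already presuppose a normalization of this kind.

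From belief $b$ and action $a$, observation $z$ has probability $\Pr(z\mid a,b)=\mathbf 1\cdot L_{a,z}b$ and leads to the belief $b^{a,z}=L_{a,z}b/\Pr(z\mid a,b)$. The optimal values are $V_T=0$ and $V_t=BL(V_{t+1})$, where

$$BL(V)(b)=\max_{a\in A}\Big[r_a\cdot b+\sum_{z}\Pr(z\mid a,b)\,V(b^{a,z})\Big].\tag{1}$$

Observations of probability zero are omitted from the sum.

Suppose that $V(b)=\max_{\gamma\in\Gamma}\gamma\cdot b$ for a finite set $\Gamma$. The term indexed by $z$ in Equation 1 is then $\max_{\gamma\in\Gamma}\gamma\cdot L_{a,z}b$. Hence, as in [Smallwood and Sondik, 1973],

$$BL(V)(b)=\max_{p\in P(\Gamma)}p\cdot b,\qquad P(\Gamma)=\Big\{r_a+\sum_z L_{a,z}^{\top}\gamma_z:\ a\in A,\ \gamma_z\in\Gamma\Big\}.\tag{2}$$

A vector of $P(\Gamma)$ encodes a plan: play $a$ and, on observing $z$, continue with the plan of $\gamma_z$. By induction from the last time-step, the plan of $p$ has expected reward $p\cdot b$ from belief $b$.

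## 3 Principle of the proof

The solvers build sets $\tilde\Gamma_t$ backwards in time, with $\tilde\Gamma_t\subseteq P(\tilde\Gamma_{t+1})$. Put $\tilde V_t(b)=\max_{\gamma\in\tilde\Gamma_t}\gamma\cdot b$. The computed policy follows the best plan of $\tilde\Gamma_0$ for the initial belief, so its value is $\tilde V_0$.

**Definition 1.** *While time-step $t$ is being processed, let $P=P(\tilde\Gamma_{t+1})$, let $f=BL(\tilde V_{t+1})$, and let $u$ be the current $\tilde V_t$. For $b\in B$, let $\overline\alpha(b)$ be a vector of $P$ with $\overline\alpha(b)\cdot b=f(b)$.*

The set $P$ is finite and its vectors are strictly positive. By Equation 2, $f$ is convex and $0<u\le f$.

Algorithm 1 displays both solvers, which differ only in their loop test.

**Algorithm 1** ε-min and α-min, with precision $\epsilon_p$

```
1: δ ← ε_p/(T−1);  Γ̃_{T−1} ← the non-dominated vectors r_a
2: for t = T−2, ..., 0 do
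3:     Γ̃_t ← {ᾱ(b)} for an arbitrary belief b;  gap_t ← ∞
4:     while  gap_t > ε/(T−1)                (ε-min)
              |Γ̃_t| < N and gap_t > δ        (α-min)   do
5:         (gap_t, b̂) ← FBB(δ)
6:         Γ̃_t ← Γ̃_t ∪ {ᾱ(b̂)}
7: return the sets Γ̃_t and gap = gap_0 + ... + gap_{T−2}
```

Errors made at different time-steps accumulate at most additively (Lemma 1).

**Lemma 1.** *If $f-u\le gap_t$ on $B$ at the end of each time-step $t\le T-2$, then $0\le V_0-\tilde V_0\le gap$ on $B$.*

*Proof.* By Equation 1, $BL$ is monotone and commutes with adding a constant. So $\tilde V_{t+1}\le V_{t+1}\le\tilde V_{t+1}+E$ implies

$$\tilde V_t\le f\le V_t\le f+E\le\tilde V_t+gap_t+E.$$

Induct backwards from $\tilde V_{T-1}=V_{T-1}$. ∎

This induction is standard, and the other ingredients also have precedents. The linear support algorithm of Cheng [1988] adds vectors where the error is largest. His device of checking only the vertices of regions of linearity is reused in Proposition 2. The linear program in Proposition 3 is the usual interpolation upper bound [Hauskrecht, 2000; Poupart *et al.*, 2011], a connection that Dujardin *et al.* [2015] themselves point out. Its dual form appears in optimistic linear support [Roijers *et al.*, 2015]. The idea of stopping FBB by counting facets is taken from the original paper.

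Other solvers pursue related goals. Lin *et al.* [2004] use a mixed integer program to build exact value functions. Dujardin *et al.* [2017] give further algorithms for a fixed budget of vectors, and Walraven and Spaan [2019] give a finite-horizon point-based solver with quality guarantees. Those results, like Cheng's, concern other algorithms and do not establish the guarantee for FBB.

## 4 A direct approach to the MILP

FBB works with the facets of

$$C=\{\alpha\ge0:\ \alpha\cdot b\le f(b)\text{ for all }b\in B\}.$$

Call $c\in B$ a *facet belief* if $\alpha\cdot c\le f(c)$ defines a facet of $C$. The routine GenerateFacet$(\alpha)$ returns a facet belief whose inequality $\alpha$ violates. Any implementation will do, and exhaustive search provides one (Proposition 2).

**Proposition 2.** *The facet beliefs form a finite, computable set $K$. If $\alpha\in\mathbb R^S$ satisfies $\alpha\cdot b>f(b)$ for some $b\in B$, then $\alpha\cdot c>f(c)$ for some $c\in K$.*

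*Proof.* The polytopes $\{b\in B: p\cdot b\ge p'\cdot b\text{ for all }p'\in P\}$, for $p\in P$, cover $B$, and $f$ is linear on each. So the inequalities at their finitely many vertices already define

$$D=\{\alpha\in\mathbb R^S:\ \alpha\cdot b\le f(b)\text{ for all }b\in B\}.$$

Delete redundant inequalities one at a time, and let $K$ be the set of remaining beliefs. It has the stated separation property. Since $D$ contains the negative orthant, it is full-dimensional, so $K$ indexes its facets. The facet indexed by $c$ contains the strictly positive point $\overline\alpha(c)$, so it also gives a facet of $C=D\cap\{\alpha\ge0\}$. All other facets of $C$ come from sign constraints. ∎

FBB keeps a list of beliefs $c_1,\dots,c_n$ that contains every $e_s$. It solves the following program in the variables $g,W,U,\alpha,b,\beta,x$. This is the original $MILP_n$, with its slack variables substituted out and all sums taken over the whole list.

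$$\begin{aligned}
\max\quad & g\\
\text{s.t.}\quad & g\le W-U,\qquad g,W,U\ge0,\\
& W=\textstyle\sum_i\beta_if(c_i),\qquad U\ge\gamma\cdot b\quad(\gamma\in\tilde\Gamma_t),\\
& b=\textstyle\sum_i\beta_ic_i,\qquad \sum_i\beta_i=1,\qquad \sum_ix_i\le|S|,\\
& 0\le\beta_i\le x_i,\qquad x_i\in\{0,1\}\quad(i=1,\dots,n),\\
& 0\le f(c_i)-\alpha\cdot c_i\le M(1-x_i)\quad(i=1,\dots,n).
\end{aligned}\tag{MILP}$$

The purpose of $M$ is to switch off the last upper bound when $x_i=0$. Call $M$ *sufficient* if $f(c_i)-\alpha\cdot c_i\le M$ for every $i$ and every vertex $\alpha$ of the polyhedron $\{\alpha\in\mathbb R^S:\alpha\cdot c_j\le f(c_j)\text{ for all }j\}$. There are finitely many vertices, so a sufficient $M\ge TR_{\max}$ can be computed for each program.

**Algorithm 2** FBB($\delta$)

```
1: list ← (e_s : s ∈ S)
2: loop
3:     (α̂, b̂, ĝ) ← an optimal solution of MILP
4:     Δ ← α̂·b̂ − f(b̂)
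5:     if Δ ≤ δ then return (ĝ, b̂)
6:     append GenerateFacet(α̂) to the list
```

The original listing also calls GenerateFacet on the last pass, but does not use the result.

We need one textbook fact, the existence of an optimal basis [Bertsimas and Tsitsiklis, 1997, Chapter 3]. Suppose that the $c_i$ span $\mathbb R^S$ and that

$$\min\Big\{\sum_i\beta_iw_i:\ \sum_i\beta_ic_i=b,\ \beta\ge0\Big\}\tag{3}$$

is feasible and bounded. Then there are a set $I$ indexing $|S|$ linearly independent $c_i$, a feasible $\beta$ that vanishes outside $I$, and a vector $\alpha$ with $\alpha\cdot c_i\le w_i$ for all $i$ and equality on $I$.

Such a basis is already a feasible point of the MILP, and this gives the central inequality (Proposition 3).

**Proposition 3.** *If $M$ is sufficient, the MILP has an optimal solution, and every optimal solution satisfies*

$$\max_B\,(f-u)\ \le\ \hat g\ \le\ \Delta+\big(f(\hat b)-u(\hat b)\big),\qquad\text{where }\Delta=\hat\alpha\cdot\hat b-f(\hat b).\tag{4}$$

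*Proof.* Fix $b\in B$ and take $w_i=f(c_i)$ in Program 3. The program is feasible because the list contains every $e_s$. It is bounded because its constraints force $\sum_i\beta_i=1$. Take $I$, $\beta$ and $\alpha$ as above, let $x$ be the indicator of $I$, and set

$$W=\sum_i\beta_if(c_i),\qquad U=u(b),\qquad g=W-U.$$

The vector $\alpha$ is a vertex of the polyhedron in the definition of sufficiency, so the constraints involving $M$ hold. Convexity gives $W\ge f(b)\ge U>0$. This point is therefore feasible, with $g\ge f(b)-u(b)$. An optimum exists, since each of the finitely many choices of $x$ leaves a linear program with $g\le\max_if(c_i)$. The left inequality follows.

At any feasible point, $\beta_i>0$ forces $x_i=1$, hence $f(c_i)=\alpha\cdot c_i$. Thus $W=\alpha\cdot b$ and $g\le\alpha\cdot b-u(b)$, which is the right inequality. ∎

The two main theorems now follow together. Both assume positive rewards and a sufficient $M$ in every MILP solved.

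**Theorem 4** (Theorem 8 of Dujardin *et al.* [2015]). *Under these assumptions, for any $0\le\epsilon_p\le\epsilon$, ε-min stops in finite time, and $0\le V_0-\tilde V_0\le gap\le\epsilon$ on $B$.*

**Theorem 5** (Theorem 9 of Dujardin *et al.* [2015]). *Under these assumptions, for any $N\ge1$ and $\epsilon_p\ge0$, α-min stops in finite time, $|\tilde\Gamma_t|\le N$ for every $t\le T-2$, and $0\le V_0-\tilde V_0\le gap$ on $B$. The gap is finite when $N\ge2$.*

*Proof of both theorems.*

*FBB stops.* If a pass does not return, then $\Delta>0$, that is, $\hat\alpha\cdot\hat b>f(\hat b)$. By Proposition 2, the pass appends some $c\in K$ with $\hat\alpha\cdot c>f(c)$. This belief is new, because $\hat\alpha$ satisfies the inequalities of all listed beliefs. As $K$ is finite, FBB returns, and it does so with $\Delta\le\delta$.

*The while loop stops.* Suppose that an iteration adds no new vector. Then $\overline\alpha(\hat b)$ was already in $\tilde\Gamma_t$, so $f(\hat b)=u(\hat b)$. Inequality 4 gives $gap_t\le\Delta\le\delta$, which ends either loop. Every other iteration adds a new element of the finite set $P$.

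*The gap is valid.* By Inequality 4, $f-u\le gap_t$ whenever $gap_t$ is assigned. Adding a vector can only increase $u$, so this remains true, and Lemma 1 applies.

The bounds $gap\le\epsilon$ and $|\tilde\Gamma_t|\le N$ follow from the respective loop tests. When $N\ge2$, FBB is called for every $t\le T-2$, so the gap is finite. ∎

Theorem 5 reflects two boundary features of the published listing, and both are easily removed. First, the listing does not cap the last time-step. To cap it too, start from $\tilde\Gamma_T=\{0\}$, run the outer loop from $t=T-1$, and include $gap_{T-1}$ in the sum. Second, for $N=1$ it never calls FBB and reports an infinite gap. One call per time-step, without inserting a vector, gives a finite one. The same proof applies in both cases.

## 5 An example

The following instance shows that sufficiency cannot be replaced by $M\ge TR_{\max}$. It plays no part in the proof.

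Take three states, one observation, $T=2$, and three actions with rewards

$$r_1=(6,1,6),\qquad r_2=(1,6,6),\qquad r_3=(4,4,1).$$

Every action leads to state 3. Then $TR_{\max}=12$. At $t=0$ we have $f(b)=V_0(b)=\max_ap_a\cdot b$, where

$$p_1=(12,7,12),\qquad p_2=(7,12,12),\qquad p_3=(10,10,7).$$

These three vectors are affinely independent, and all take the value $107/11$ at $c=(5,5,1)/11$. So $c$ is a facet belief. Put $b^*=(\frac12,\frac12,0)$.

Run α-min with $12\le M<25$, $N\ge3$, $\epsilon_p<2$ and initial belief $e_1$. It starts from $\{p_1\}$. The first call to FBB returns $(5,e_2)$, and $p_2$ is added. Now

$$u(b)=12-5\min(b_1,b_2),\qquad f(b^*)-u(b^*)=\tfrac12.$$

In the second call, $\hat\alpha=(12,12,12)$ and $\hat b=b^*$ are optimal for the first MILP, with $\Delta=2$. Since $\hat\alpha\cdot c>f(c)$, GenerateFacet may append $c$. For the next MILP there are two cases.

- If $\beta$ gives positive weight to both $e_1$ and $e_2$, then $\alpha_1=\alpha_2=12$. The constraint at $c$ forces $\alpha_3\le-13$. The slack at $e_3$ is then at least $25>M$, so the point is infeasible.
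- Otherwise $\beta$ is supported on $\{e_1,e_3,c\}$, where $f$ agrees with $p_1$, or on $\{e_2,e_3,c\}$, where $f$ agrees with $p_2$. Hence $W\le u(b)$.

The optimum is therefore $0$. It is attained at $\hat\alpha=p_1$ and $\hat b=e_1$, with $\Delta=0$. On this run α-min returns $\{p_1,p_2\}$ and reports a gap of $0$, although it loses $\frac12$ at $b^*$.

The same list of four beliefs separates the MILP from the quadratic program $QP_n$ of the original paper, which is

$$\max\{\alpha\cdot b-u(b):\ b\in B,\ \alpha\ge0,\ \alpha\cdot c_i\le f(c_i)\text{ for all }i\}.$$

The value of $QP_n$ is at least $\frac12$, as $(p_3,b^*)$ shows. It is less than $\frac52$, because reaching $\frac52$ requires $b=b^*$ and $\alpha_1=\alpha_2=12$, hence $\alpha_3<0$. The MILP has value $0$ for $12\le M<25$. For $M\ge25$ it has value $\frac52$, attained at $\alpha=(12,12,-13)$ and $b^*$. So the two programs differ here for every permitted $M$.

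## 6 Discussion

The original argument writes the search for the worst belief as a quadratic program and relaxes it to $QP_n$. It then bounds the error of the relaxation (its Proposition 2), shows that the relaxed polyhedra converge (its Proposition 4), and identifies $QP_n$ with the MILP (its Proposition 5). The present proof keeps the facet count and the backward induction. It replaces the quadratic programs, the relaxation bound and the equivalence by Inequality 4, whose two sides need one feasible point and one substitution. Section 5 shows that the equivalence is false in general, so avoiding it also repairs the argument.

This comparison is with the statements and derivations in the published paper; its supplementary file was not consulted. The example uses only the published specification of GenerateFacet, and a particular implementation might choose another facet.

The same proof gives slightly more. It allows $\epsilon=\epsilon_p=0$, and α-min needs no smallness condition on $\epsilon_p$. Inequality 4 shows that the belief returned by FBB maximizes $f-u$ to within $\delta$, which is the original Proposition 6. The model may vary with $t$, since each time-step is treated separately. Finally, the theorems remain true if FBB solves $QP_n$ in place of the MILP: the feasible points $(\overline\alpha(b),b)$ give the left side of Inequality 4, and the right side is an equality.

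Nothing is claimed about running time beyond finiteness, or about how fast the gap decreases with $N$.

| Notation | Description |
|---|---|
| $\tilde\Gamma_t$, $\tilde V_t$ | Stored vectors at time-step $t$ and their upper envelope |
| $P$, $f$ | All backups of $\tilde\Gamma_{t+1}$ and their upper envelope |
| $u$ | The current $\tilde V_t$ |
| $\overline\alpha(b)$ | A vector of $P$ that is best at $b$ |
| $K$ | The facet beliefs |
| $\Delta$, $\delta$ | The excess $\hat\alpha\cdot\hat b-f(\hat b)$ and its tolerance |

Table 1: Notation.
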